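\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\supp}{\mathsf{supp}}
\DeclareMathOperator{\arcsinh}{arcsinh}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{The Exact Exponent of the Worst-Case Gap to Capacity of Finite Inputs for the Amplitude-Constrained Vector AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
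\maketitle

\begin{abstract}
The input of an $n$-dimensional additive white Gaussian noise channel is confined to a compact subset of the ball of radius $\sqrt{nP}$. We ask how much capacity is lost if the input may have only $\rme^{nR}$ mass points. For all fixed $P>0$ and $R>0$, we determine the exact exponent of this loss, as $n\to\infty$, for the worst constraint set. The same exponent governs the worst-case approximation of a Gaussian location mixture with means in the ball by a mixture with $\rme^{nR}$ components, both in relative entropy and in squared Hellinger distance. The exponent is explicit. It agrees with the random-sampling bound at low rates and grows faster than linearly at high rates.

The main tool is a new inequality for the canonical correlations between the input and the output. For finitely supported inputs on a sphere and every $0<p\le2$, it bounds the sum of their $p$-th powers by a quantity that the uniform input attains to exponential order. The inequality holds in every dimension and is proved by a maximum principle in $p$ and the signal-to-noise ratio.
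\end{abstract}

\section{Introduction}
The vector additive white Gaussian noise (AWGN) channel maps an input $X\in\bbR^n$ to
\begin{equation}
Y=X+Z,
\end{equation}
where $Z$ is a standard normal vector independent of $X$. Fix $P>0$. The input must lie in a nonempty compact set $\Omega$ contained in the ball $\cB_n=\{x:\|x\|\le\sqrt{nP}\}$. This set may be the ball itself, a box of per-antenna constraints, the image of such a set under a channel matrix, or a given constellation.

The capacity, and the largest mutual information available with $K$ mass points, are
\begin{equation}
C(\Omega)=\max_{X\in\Omega}I(X;Y),\qquad C_K(\Omega)=\max_{X\in\Omega,\ |\supp(X)|\le K}I(X;Y).
\end{equation}
Our subject is the smallest gap that $K$ points can guarantee whatever the constraint set:
\begin{equation}
\Delta_n(K)=\sup_{\Omega\subseteq\cB_n}\big(C(\Omega)-C_K(\Omega)\big).\label{eq:Delta}
\end{equation}

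For the interval $\Omega=[-A,A]$, the number of points needed is now well understood. Smith~\cite{Smith} proved that finitely many points achieve capacity, and Dytso et al.~\cite{DYPS} placed their number between the orders $A$ and $A^2$. Wang, Barletta and Dytso~\cite{WBD} raised the lower bound to $A\sqrt{\log A}$. The order $A^{4/3}$ predicted in~\cite{AM} was then obtained as a lower bound in~\cite{FBD} and as an asymptotic law in~\cite{Heat,Counting}. If a gap $A^{-\beta}$ with $\beta\ge1$ is tolerated, the right order is $A\sqrt{\log A}$~\cite{BD}. The corresponding scalar question under an average-power constraint was studied by Wu and Verd\'u~\cite{WV}.

The argument of~\cite{WBD} is our starting point. It controls the relative entropy between outputs by the gap to capacity, and so reduces the problem to approximation by finite Gaussian mixtures. On the line, Ma, Wu and Yang~\cite{MWY} determined the worst-case number of components needed for bounded means, up to a constant factor. In high dimension this precision is not enough, because $K$ is exponential in $n$ and a constant lost in each coordinate changes the exponent.

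In the exponential regime, the approximation problem is a form of channel resolvability~\cite{HV} with freely chosen weights. Hayashi~\cite{Hay06,Hay11} bounded the relative entropy achieved by sampling the mass points at random, and~\cite{Hay06} also treats the worst input. For discrete memoryless channels, the exact exponents of the random ensemble were found in~\cite{PTM} for relative entropy and in~\cite{YC} for total variation. These results do not limit what a better choice of points can do. He, Pradhan and Winter~\cite{HPW} considered discrete channels, product targets and total variation. They showed that random sampling can be suboptimal, and gave a converse bound for all codes. We are not aware of an earlier determination of the exponent of~\eqref{eq:Delta}.

\subsection{Outline and Contributions}
Section~\ref{sec:main} states the exact exponent of $\Delta_n(\lceil\rme^{nR}\rceil)$ for all $P,R>0$. The proof occupies Section~\ref{sec:proofs}. Section~\ref{sec:exponent} lists properties of the exponent, which are verified in Appendix~\ref{sec:app}. Section~\ref{sec:extremal} proves the extremal inequality for canonical correlations. Sections~\ref{sec:direct} and~\ref{sec:converse} contain the upper and lower bounds, and Section~\ref{sec:final} combines them. Section~\ref{sec:conclusion} lists open questions.

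The idea is as follows. An input with $N$ atoms can lose a quarter of them at a cost given by its $(N/2)$-th canonical correlation with the output. The problem is therefore to maximize this correlation over all inputs. The difficulty is that the operator involved depends nonlinearly on the input, through the reciprocal of the output density. We first bound the sum of the squared correlations by a positivity argument. We then lower the power from $2$ to any $p>0$ by means of a differential inequality. For the converse, we turn many large correlations into a mixture that is hard to approximate, and then build a constraint set for which a lift of that mixture achieves capacity.

\subsection{Notation}
Logarithms are natural, $t_+=\max\{t,0\}$, and $\cS_n=\{x\in\bbR^n:\|x\|^2=nP\}$. We write $\phi$ for the standard normal density in any dimension, $\phi_x=\phi(\cdot-x)$, and $f_\mu=\int\phi_x\,\rmd\mu(x)$, also for signed $\mu$. A distribution is \emph{$K$-atomic} if it has at most $K$ mass points. For densities $f$ and $h$,
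\begin{equation}
\sfD(f\|h)=\int f\log\frac fh,\qquad \sfH^2(f,h)=\int(\sqrt f-\sqrt h)^2,\qquad \chi^2(f\|h)=\int\frac{(f-h)^2}{h}.
\end{equation}
The distance $\sfH$ is a metric, and $\sfH^2$ is at most each of $\sfD$, $\chi^2$ and $\|f-h\|_1$.

\section{Main Result}\label{sec:main}
Alongside~\eqref{eq:Delta}, consider the worst-case approximation errors
\begin{equation}
\cE_n^{\sfD}(K)=\sup_\mu\inf_\nu\sfD(f_\nu\|f_\mu),\qquad \cE_n^{\sfH}(K)=\sup_\mu\inf_\nu\sfH^2(f_\nu,f_\mu),
\end{equation}
where $\mu$ ranges over distributions on $\cB_n$ and $\nu$ over $K$-atomic distributions on $\bbR^n$. For $z>0$ and $\lambda\ge0$, let
\begin{align}
M(z)&=\max_{0\le\rho<1}\Big\{z\rho+\tfrac12\log(1-\rho^2)\Big\},&
J(z)&=\frac12\Big(\frac{z^2}P+P-1-\log\frac{z^2}P\Big)-M(z),\\
g(\lambda)&=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda,&
L(\lambda,z)&=\int_0^\lambda\arcsinh\Big(\frac{u+1/2}{z}\Big)\rmd u.
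\end{align}
Define
\begin{equation}
\Lambda(s)=\begin{cases}
\displaystyle\max_{z>0}\big\{M((1+s)z)-(1+s)M(z)-J(z)\big\},&0<s\le1,\\[2mm]
\displaystyle\max_{z>0,\ \lambda\ge0}\big\{s\,g(\lambda)-2L(\lambda,z)-J(z)\big\},&s\ge1.
\end{cases}\label{eq:Lambda}
\end{equation}
The two expressions agree at $s=1$. Finally, set
\begin{equation}
E(R)=\sup_{s>0}\{sR-\Lambda(s)\}.\label{eq:E}
\end{equation}

\begin{thm}\label{thm:main}
Fix $P>0$ and $R>0$, and let $K_n=\lceil\rme^{nR}\rceil$. Then
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\Delta_n(K_n)=\lim_{n\to\infty}-\frac1n\log\cE_n^{\sfD}(K_n)=\lim_{n\to\infty}-\frac1n\log\cE_n^{\sfH}(K_n)=E(R).
\end{equation}
\end{thm}

We comment on the scope and meaning of the theorem.
\begin{itemize}
\item The gap $\rme^{-nE(R)+o(n)}$ is achieved for every $\Omega\subseteq\cB_n$. The sets that show it cannot be improved depend on $n$ and $R$. For a particular set, such as the ball, the theorem gives only an upper bound on the gap.
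\item The exponent is finite, and it is positive exactly when $R>C:=\frac12\log(1+P)$.
\item The range $s\le1$ in~\eqref{eq:E} corresponds to random sampling. It gives the full exponent up to a critical rate and not beyond it (Remark~\ref{rem:last}). It never contributes more than $R$, whereas $E(R)/R\to\infty$ as $R\to\infty$.
\item At high signal-to-noise ratio the exponent is elementary. For fixed $\delta\ge0$,
\begin{equation}
\lim_{P\to\infty}E(C+\delta)=\begin{cases}
-\delta-\frac12\log(1-2\delta),&0\le\delta\le\frac14,\\
\delta-\frac12\log\frac{\rme}2,&\frac14\le\delta\le1-\frac12\log2,\\
\rme^{2\delta-2},&\delta\ge1-\frac12\log2.
\end{cases}\label{eq:highsnr}
\end{equation}
In terms of the amplitude $A=\sqrt{nP}$ and the gap $\varepsilon$, the last regime reads $K^{1/n}\approx\frac{\rme}{n}A\sqrt{\log(1/\varepsilon)}$. This is a high-dimensional, worst-case counterpart of the $A\sqrt{\log A}$ scaling of~\cite{WBD,BD}, with its exact constant.
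\end{itemize}

\section{Proofs and Techniques}\label{sec:proofs}
The central step is Theorem~\ref{thm:extremal}. We first record the facts about $\Lambda$ that its proof requires.

\subsection{Some Properties of the Exponent}\label{sec:exponent}
Let $\rho(z)\in(0,1)$ be the maximizer in the definition of $M(z)$. It solves $z=\rho/(1-\rho^2)$ and increases with $z$.

\begin{prop}\label{prop:Lambda}
The following statements hold.
\begin{itemize}
\item[(P$_1$)] The first maximum in~\eqref{eq:Lambda} is attained, and every maximizer satisfies
\begin{equation}
(1+s)z\,\rho((1+s)z)-sz\,\rho(z)=z^2/P-1.\label{eq:stat1}
\end{equation}
\item[(P$_2$)] The second maximum is attained at a unique point $(\lambda_*,z_*)$. For some $\ell_*>0$,
\begin{equation}
\lambda_*+\tfrac12=z_*\sinh\ell_*=\tfrac12\coth(\ell_*/s),\qquad 2\cosh\ell_*=\rho(z_*)+z_*/P.\label{eq:stat2}
\end{equation}
Its value is a smooth function of $(s,P)\in[1,\infty)\times(0,\infty)$, with
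\begin{equation}
\partial_s\Lambda=g(\lambda_*),\qquad\partial_P\Lambda=\frac{z_*^2/P-1-P}{2P}.\label{eq:dLambda}
\end{equation}
\item[(P$_3$)] The two maxima agree at $s=1$.
\item[(P$_4$)] We have $\Lambda\ge0$, and $\inf_{s\ge1}\Lambda(s)\to\infty$ as $P\to\infty$. The function $E$ is finite, continuous and nonnegative, and $E(R)>0$ if and only if $R>C$.
\item[(P$_5$)] The limit~\eqref{eq:highsnr} holds.
\end{itemize}
\end{prop}
\begin{proof}
The calculations are in Appendix~\ref{sec:app}.
\end{proof}

\subsection{An Extremal Inequality for Canonical Correlations}\label{sec:extremal}
Let $X\sim\mu=\sum_{a=1}^Np_a\delta_{x_a}$, with distinct points $x_a$ and weights $p_a>0$. Define $B:\bbR^N\to L^2(\bbR^n)$ and its Gram matrix $\Gamma=B^*B$ by
\begin{equation}
Be_a=\frac{\sqrt{p_a}\,\phi_{x_a}}{\sqrt{f_\mu}},\qquad\Gamma_{ab}=\sqrt{p_ap_b}\int\frac{\phi_{x_a}\phi_{x_b}}{f_\mu}.
\end{equation}
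We identify $h\in L^2(\mu)$ with the vector $(\sqrt{p_a}\,h(x_a))_a$. Then
\begin{equation}
\langle h,\Gamma h\rangle=\int\frac{f_{h\mu}^2}{f_\mu}=\bbE\big[\bbE[h(X)|Y]^2\big].\label{eq:form}
\end{equation}
Distinct translates of $\phi$ are linearly independent, so the eigenvalues of $\Gamma$ satisfy $1=\sigma_1^2\ge\dots\ge\sigma_N^2>0$. The first eigenfunction is the constant. The numbers $\sigma_k=\sigma_k(\mu)$ are the \emph{canonical correlations} of $(X,Y)$, and their squares are also called principal inertia components~\cite{Calmon}.

\begin{thm}\label{thm:extremal}
Let $n\ge1$, $P>0$, and let $X\sim\mu$ take values in $\cS_n$. Then
\begin{equation}
\bbE\bigg[\bigg(\frac{\phi_X(Y)}{f_\mu(Y)}\bigg)^{s}\bigg]\le\rme^{n\Lambda(s)},\qquad0<s\le1.\label{eq:low}
\end{equation}
If $\mu$ has finite support, then also
\begin{equation}
\Big(\sum_k\sigma_k(\mu)^{2/s}\Big)^{s}\le\rme^{n\Lambda(s)},\qquad s\ge1.\label{eq:high}
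\end{equation}
\end{thm}

For finite support, both left-hand sides equal $\tr\Gamma$ at $s=1$. The proof of Lemma~\ref{lem:pairs} will show that $\Lambda(s)$ is the best constant valid in all dimensions. We need two lemmas. The first is an application of Schur's test.

\begin{lem}\label{lem:OU}
For $0<t<1$, let $T_th(w)=\bbE[h(tw+\sqrt{1-t^2}Z)]$ be the Ornstein--Uhlenbeck operator. If $h>0$ and $\bbE[h(Z)]=1$, then
\begin{equation}
\bbE\bigg[\frac{h(Z)}{(T_th(Z))^s}\bigg]\le1,\qquad0<s\le1.
\end{equation}
\end{lem}
\begin{proof}
Let $Z,Z'$ be jointly Gaussian standard normal vectors with cross-covariance $tI$, and let $u=\min\{h/T_th,k\}$ with $k>0$. Since $T_t=T_{\sqrt t}^2$ and $T_{\sqrt t}$ is self-adjoint,
\[
\bbE[u(Z)u(Z')]=\bbE[(T_{\sqrt t}\,u(Z))^2]\ge(\bbE[u(Z)])^2.
\]
On the other hand, the Cauchy--Schwarz inequality and the symmetry of the pair give
\[
\bbE[u(Z)u(Z')]\le\bbE\Big[u(Z)^2\frac{h(Z')}{h(Z)}\Big]=\bbE\Big[u(Z)^2\frac{T_th(Z)}{h(Z)}\Big]\le\bbE[u(Z)].
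\]
Hence $\bbE[u(Z)]\le1$, and letting $k\to\infty$ proves the case $s=1$. For $s<1$, apply H\"older's inequality to $(h/T_th)^sh^{1-s}$.
\end{proof}

The second lemma controls the entropy of the normalized spectrum.

\begin{lem}\label{lem:virial}
Let $\mu$ be finitely supported on $\cS_n$ and let $s\ge1$. Write the singular value decomposition of $B$ as $Bu_k=\sigma_k\psi_k$, and put
\[
w_k=\frac{\sigma_k^{2/s}}{\sum_i\sigma_i^{2/s}},\qquad q(y)=\sum_kw_k\psi_k(y)^2.
\]
Define $z>0$ and $\ell>0$ by
\begin{equation}
\int\|y\|^2q(y)\,\rmd y=\frac{nz^2}P,\qquad\sum_kw_k\int\|\nabla\psi_k\|^2=nP\sinh^2\ell.\label{eq:zl}
\end{equation}
Then $z\sinh\ell\ge\frac12$, and
\begin{gather}
-\sum_kw_k\log w_k\le n\,g\big(z\sinh\ell-\tfrac12\big),\label{eq:entropy}\\
4P\sinh\ell\cosh\ell\tanh(\ell/s)+P\big(2\cosh\ell-z/P\big)_+^2\le1+P.\label{eq:virial}
\end{gather}
\end{lem}
\begin{proof}
The functions $\psi_k$ are smooth, and they and their gradients have Gaussian decay. This justifies the integrations by parts below.

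\emph{Step 1: the entropy bound.} This is the standard maximum-entropy property of the harmonic oscillator. For $\omega>0$, the operator $\frac12(-\omega^{-1}\nabla^2+\omega\|y\|^2)$ has an orthonormal eigenbasis $(H_\alpha)_{\alpha\in\mathbb N_0^n}$ with eigenvalues $|\alpha|+n/2$. Consider the distribution $\pi_\alpha=\sum_kw_k\langle\psi_k,H_\alpha\rangle^2$. With $\omega=P\sinh(\ell)/z$, \eqref{eq:zl} gives
\[
\sum_\alpha\pi_\alpha|\alpha|=n\big(z\sinh\ell-\tfrac12\big).
\]
By concavity of $-t\log t$, the entropy of $w$ is at most that of $\pi$. For a given mean of $|\alpha|$, the latter is largest for independent, identically distributed geometric coordinates. This proves~\eqref{eq:entropy}.

\emph{Step 2: a relation between matrix elements.} Let $\hat x(y)=\bbE[X|Y=y]=y+\nabla\log f_\mu(y)$ and $v(y)=\frac12(y+\hat x(y))$. Direct differentiation gives
\begin{equation}
(\nabla+v)Be_a=x_a\,Be_a.\label{eq:intertwine}
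\end{equation}
Complete $\psi_1,\dots,\psi_N$ to a real orthonormal basis of $L^2(\bbR^n)$, and set $\sigma_i=w_i=0$ for $i>N$. Below, $(i,j)$ runs over the pairs with $\min\{i,j\}\le N$. For $j\le N$, define the vectors
\[
V_{ij}=\int\psi_i\,v\,\psi_j,\qquad D_{ij}=\int\psi_i\nabla\psi_j,
\]
and extend them by $V_{ji}=V_{ij}$ and $D_{ji}=-D_{ij}$. For $i,j\le N$, let $X_{ij}=\sum_au_i(a)u_j(a)x_a$. Then~\eqref{eq:intertwine} yields
\[
\sigma_j(V_{ij}+D_{ij})=\sigma_iX_{ij},\qquad\sigma_i(V_{ij}-D_{ij})=\sigma_jX_{ij}\qquad(i,j\le N),
\]
and $V_{ij}+D_{ij}=0$ for $j\le N<i$. In all cases,
\begin{equation}
D_{ij}=\tau_{ij}V_{ij},\qquad\tau_{ij}=\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^2+\sigma_j^2}.\label{eq:tau}
\end{equation}
Moreover, $\|V_{ij}\|^2-\|D_{ij}\|^2$ equals $\|X_{ij}\|^2$ if $i,j\le N$ and vanishes otherwise. For each $j\le N$ we have $\sum_i\|X_{ij}\|^2=\sum_au_j(a)^2\|x_a\|^2=nP$. Parseval's identity now gives
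\begin{equation}
\int\|v\|^2q=nP+nP\sinh^2\ell=nP\cosh^2\ell.\label{eq:vnorm}
\end{equation}

\emph{Step 3: Jensen's inequality.} Let $m_{ij}=\frac12(w_i+w_j)\|V_{ij}\|^2$. By Parseval's identity and~\eqref{eq:tau},
\[
\sum m_{ij}=nP\cosh^2\ell,\qquad\sum m_{ij}\tau_{ij}^2=nP\sinh^2\ell.
\]
Put $\Theta(u)=\tanh(s^{-1}\arctanh u)$, with $\Theta(\pm1)=\pm1$. Then $(w_i-w_j)/(w_i+w_j)=\Theta(\tau_{ij})$. Integrating by parts and symmetrizing in $i,j$, we obtain
\[
\int q\dv v=-2\sum w_j\,V_{ij}\cdot D_{ij}=\sum(w_i-w_j)\tau_{ij}\|V_{ij}\|^2=2\sum m_{ij}\,\tau_{ij}\Theta(\tau_{ij}).
\]
Since $s\ge1$, we have $\Theta(u)\le u$ on $[0,1)$, and so
\[
\Theta''(u)=\frac{2\Theta'(u)\,(u-\Theta(u)/s)}{1-u^2}\ge0.
\]
The derivative of $u\Theta(u)$ with respect to $u^2$ is $\frac12(\Theta(u)/u+\Theta'(u))$, which is therefore nondecreasing on $(0,1)$. Thus $u\Theta(u)$ is a convex function of $u^2\in[0,1]$. The $m$-weighted mean of $\tau_{ij}^2$ is $\tanh^2\ell$, so Jensen's inequality gives
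\begin{equation}
\int q\dv v\ge2nP\sinh\ell\cosh\ell\tanh(\ell/s).\label{eq:jensen}
\end{equation}

\emph{Step 4: the amplitude constraint.} By the Hatsell--Nolte identity~\cite{HN}, whose scalar form is also used in~\cite{WBD}, the Jacobian of $\hat x$ is $\mathrm{Cov}(X|Y=y)$. Since $\|X\|^2=nP$,
\[
\dv v=\tfrac12\big(n+nP-\|\hat x\|^2\big).
\]
Also $\hat x=2v-y$. The triangle inequality in $L^2(q)$, together with~\eqref{eq:zl} and~\eqref{eq:vnorm}, gives $\int\|\hat x\|^2q\ge nP(2\cosh\ell-z/P)_+^2$. Substituting these two facts into~\eqref{eq:jensen} proves~\eqref{eq:virial}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
Write $X=\sqrt P\,U$, so that $\|U\|^2=n$.

\emph{Proof of~\eqref{eq:low}.} For $z>0$, let $h_z$ be the density of $\rho(z)U+\sqrt{1-\rho(z)^2}\,Z$ with respect to $\phi$. Expanding the Gaussian kernel gives
\begin{equation}
\bbE[\rme^{zU\cdot w}]=h_z(w)\exp\Big(nM(z)+\frac{z\rho(z)}2\big(\|w\|^2-n\big)\Big).\label{eq:mehler}
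\end{equation}
The semigroup property gives $h_z=T_th_{(1+s)z}$ with $t=\rho(z)/\rho((1+s)z)\in(0,1)$.

Let $z$ be a maximizer in (P$_1$) and put $\kappa=z^2/P$. After the substitution $y=\sqrt\kappa\,w$, the left-hand side of~\eqref{eq:low} becomes
\[
\rme^{-nP/2}\kappa^{n/2}\int\phi(w)\,\rme^{-(\kappa-1)\|w\|^2/2}\,\frac{\bbE[\rme^{(1+s)zU\cdot w}]}{(\bbE[\rme^{zU\cdot w}])^s}\,\rmd w.
\]
Insert~\eqref{eq:mehler}. The terms in $\|w\|^2$ cancel by~\eqref{eq:stat1}, and what remains is
\[
\rme^{n\Lambda(s)}\;\bbE\bigg[\frac{h_{(1+s)z}(Z)}{h_z(Z)^s}\bigg].
\]
Lemma~\ref{lem:OU} bounds the last expectation by $1$.

\emph{Proof of~\eqref{eq:high}.} As in Gross's proof of hypercontractivity~\cite{Gross}, we differentiate with respect to the index of the norm. Keep the law of $U$ fixed, let $P$ vary, and set
\[
F(s,P)=\frac sn\log\tr\Gamma^{1/s}.
\]
We write $\Lambda(s,P)$ to display the dependence on $P$. Let $U_a$ be the atoms of $U$. The substitution $\xi=\sqrt P\,y$ gives
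\[
\Gamma_{ab}=\sqrt{p_ap_b}\int(2\pi P)^{-n/2}\,\rme^{-\|\xi\|^2/(2P)-nP/2}\,\frac{\rme^{(U_a+U_b)\cdot\xi}}{\sum_cp_c\rme^{U_c\cdot\xi}}\,\rmd\xi.
\]
Hence $\partial_P\Gamma=B^*\frac{\|y\|^2-n-nP}{2P}B$. Since $\Gamma$ is positive definite, $F$ is smooth. In the notation of Lemma~\ref{lem:virial},
\begin{equation}
\partial_sF=-\frac1n\sum_kw_k\log w_k,\qquad\partial_PF=\frac{z^2/P-1-P}{2P}.\label{eq:dF}
\end{equation}

Fix $S>1$ and $\epsilon>0$. Suppose that $\Psi=F-\Lambda-\epsilon s$ takes a positive value on $[1,S]\times(0,\infty)$. We check that $\Psi$ is negative near three sides of this region.
\begin{itemize}
\item At $s=1$ it is negative by~\eqref{eq:low} and (P$_3$).
\item As $P\to0$, the eigenvalues of $\Gamma$ tend to $1,0,\dots,0$. So $F\to0$ uniformly in $s\in[1,S]$, while $\Lambda\ge0$.
\item As $P\to\infty$, we have $F\le\frac Sn\log N$, while $\Lambda\to\infty$ uniformly in $s$ by (P$_4$).
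\end{itemize}
Thus $\Psi$ attains its maximum at a point with $s>1$, and there $\partial_P\Psi=0$ and $\partial_s\Psi\ge0$.

By~\eqref{eq:dLambda} and~\eqref{eq:dF}, the condition $\partial_P\Psi=0$ says that $z=z_*$. By~\eqref{eq:stat2}, the left-hand side of~\eqref{eq:virial} at $(z_*,\ell_*)$ equals
\[
\frac{2P\cosh\ell_*}{z_*}+P\rho(z_*)^2=1+\frac{P\rho(z_*)}{z_*}+P\rho(z_*)^2=1+P.
\]
That left-hand side is strictly increasing in $\ell$, so~\eqref{eq:virial} forces $\ell\le\ell_*$. Now~\eqref{eq:entropy} gives
\[
\partial_sF\le g\big(z_*\sinh\ell_*-\tfrac12\big)=g(\lambda_*)=\partial_s\Lambda.
\]
Hence $\partial_s\Psi\le-\epsilon$, a contradiction. Since $S$ and $\epsilon$ were arbitrary, $F\le\Lambda$.
\end{proof}

\subsection{Approximating Any Input With Few Mass Points}\label{sec:direct}
Theorem~\ref{thm:extremal} leads to non-asymptotic approximation bounds. The first uses the random-sampling estimate of~\cite{Hay11}. The second uses Carath\'eodory's reduction along eigenfunctions, an idea familiar from kernel quadrature~\cite{HOL}.

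\begin{prop}\label{prop:direct}
Let $\mu$ be a distribution on $\cB_n$, let $K\ge1$ be an integer, and let $s>0$. There is a $K$-atomic distribution $\nu$ on $\supp(\mu)$ such that
\begin{align}
\sfD(f_\nu\|f_\mu)&\le s^{-1}K^{-s}\,\rme^{(n+1)\Lambda(s)}&&\text{if }s\le1,\label{eq:direct1}\\
\sfH^2(f_\nu,f_\mu)&\le64\,(2/K)^{s}\,\rme^{(n+1)\Lambda(s)}&&\text{if }s>1.\label{eq:direct2}
\end{align}
\end{prop}
\begin{proof}
Lift $\mu$ to $\cS_{n+1}$ by the map $x\mapsto(x,\sqrt{(n+1)P-\|x\|^2})$. Discarding the last output coordinate does not increase either divergence. So we may assume that $\mu$ lives on $\cS_{n+1}$.

Let $s\le1$, and let $\nu$ be the empirical law of $K$ independent samples from $\mu$. Apply Jensen's inequality to all samples but one, and use $\log(1+t)\le t^s/s$. This gives
\[
\bbE[\sfD(f_\nu\|f_\mu)]\le\bbE\Big[\log\Big(1+\frac{\phi_X(Y)}{Kf_\mu(Y)}\Big)\Big]\le\frac1{sK^s}\,\bbE\Big[\Big(\frac{\phi_X(Y)}{f_\mu(Y)}\Big)^s\Big].
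\]
Then~\eqref{eq:low} yields~\eqref{eq:direct1}.

Let $s>1$. By~\eqref{eq:direct1}, we can first replace $\mu$ by a finitely supported measure on $\supp(\mu)$ at an arbitrarily small Hellinger cost. Suppose then that $\mu$ has $N>K$ atoms, and put $j=\lfloor N/2\rfloor\ge1$. Consider the polytope of functions $h$ on the support that satisfy $|h|\le1$ and are orthogonal to the first $j$ eigenfunctions of $\Gamma$.

A vertex $h$ of this polytope equals $\pm1$ at $N-j$ or more points. Replacing $h$ by $-h$ if necessary, we may assume that it equals $-1$ at $N/4$ or more points. Since $h$ is orthogonal to the constants, $\mu'=(1+h)\mu$ is a probability measure, and it has at most $3N/4$ atoms. By~\eqref{eq:form} and~\eqref{eq:high},
\[
\sfH^2(f_{\mu'},f_\mu)\le\chi^2(f_{\mu'}\|f_\mu)=\langle h,\Gamma h\rangle\le\sigma_{j+1}(\mu)^2\le(2/N)^s\,\rme^{(n+1)\Lambda(s)}.
\]
Repeat this step until at most $K$ atoms remain. The Hellinger distances of the successive steps add up to at most
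\[
\frac{(2/K)^{s/2}\,\rme^{(n+1)\Lambda(s)/2}}{1-(3/4)^{s/2}}.
\]
The denominator is larger than $1/8$, with room to absorb the initial replacement.
\end{proof}

Comparisons between relative entropy and Hellinger distance for Gaussian mixtures are studied in~\cite{JPW}. A crude one is enough here.

\begin{lem}\label{lem:KLH}
There is $c>0$, depending only on $P$, such that for all large $n$ and all distributions $\mu,\nu$ on $\cB_n$,
\[
\sfD(f_\nu\|f_\mu)\le c\,n^{3/2}\,\sfH^2(f_\nu,f_\mu)+\rme^{-n^2/c}.
\]
\end{lem}
\begin{proof}
Use the elementary inequality $t\log t-t+1\le(2+(\log t)_+)(\sqrt t-1)^2$ with $t=f_\nu(y)/f_\mu(y)$. Here $|\log t|\le2\sqrt{nP}\,\|y\|+nP/2$. The region $\|y\|\le n$ gives the first term. On its complement, bound $(\sqrt{f_\nu}-\sqrt{f_\mu})^2$ by $f_\nu+f_\mu$ and use the Gaussian tail bound.
\end{proof}

\subsection{Inputs and Constraint Sets That Need Many Mass Points}\label{sec:converse}
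Let $\cA$ be the set of pairs $(r,\eta)\in\bbR^2$ with the following property: there are a dimension $m$, a finitely supported $\mu$ on $\cS_m$, and an integer $d\ge\rme^{mr}$ such that $\sigma_d(\mu)^2\ge\rme^{-m\eta}$.

\begin{lem}\label{lem:pairs}
For every $R>0$, the point $(R,E(R))$ lies in the closure $\bar\cA$.
\end{lem}
\begin{proof}
We first show that, for each $s>0$, the set $\bar\cA$ contains a pair with $sr-\eta=\Lambda(s)$.

Let $X$ have the uniform distribution on $\cS_m$, and let $f_0$ be its output density. Put $\mathsf z=\sqrt{P/m}\,\|Y\|$, and let $\mathsf c$ be the cosine of the angle between $X$ and $Y$. Then $X\cdot Y=m\mathsf{zc}$. In polar coordinates, Stirling's formula shows that the density of $(\mathsf z,\mathsf c)$ at $(z,\rho)$ is $\exp(-m\,\eta(z,\rho)+o(m))$, where
\[
\eta(z,\rho)=J(z)+M(z)-z\rho-\tfrac12\log(1-\rho^2).
\]
At the same point, Laplace's method gives
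\begin{equation}
\frac1m\log\frac{\phi_X(Y)}{f_0(Y)}=z\rho-M(z)+o(1).\label{eq:infodens}
\end{equation}
Both estimates are locally uniform on $(0,\infty)\times(-1,1)$. Note that $\eta(z,\rho(z))=J(z)$.

\emph{Case $s\ge1$: spherical harmonics.} Fix $\lambda,z>0$ and let $k=\lfloor\lambda m\rfloor$. The harmonic homogeneous polynomials of degree $k$ form a space of dimension $d=\exp(mg(\lambda)+o(m))$. For such a polynomial $h$, the Funk--Hecke formula gives
\[
\bbE[h(X)|Y]=\frac{I_{m/2-1+k}(m\mathsf z)}{I_{m/2-1}(m\mathsf z)}\;h\Big(\sqrt{mP}\,\frac Y{\|Y\|}\Big),
\]
where $I_\alpha$ is the modified Bessel function. Amos~\cite{Amos} proved that, for $\alpha\ge0$ and $x>0$,
\[
\frac{I_{\alpha+1}(x)}{I_\alpha(x)}\ge\frac x{\alpha+1+\sqrt{x^2+(\alpha+1)^2}}=\exp\Big(-\arcsinh\frac{\alpha+1}x\Big).
\]
So the Bessel ratio in the Funk--Hecke formula is at least $\exp(-mL(\lambda,\mathsf z))$. The direction of $Y$ is uniform and independent of $\mathsf z$. Restricting $\mathsf z$ to a shrinking neighborhood of $z$, we obtain
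\[
\bbE\big[\bbE[h(X)|Y]^2\big]\ge\rme^{-m(2L(\lambda,z)+J(z))-o(m)}\;\bbE[h(X)^2]
\]
on the whole space.

For fixed $m$, both quadratic forms on this finite-dimensional space depend continuously on the law of $X$ in the weak topology. Hence some finitely supported law on $\cS_m$ satisfies the same inequality up to a factor $2$. The min--max principle now gives
\begin{equation}
\big(g(\lambda),\,2L(\lambda,z)+J(z)\big)\in\bar\cA.\label{eq:harm}
\end{equation}
The choice $(\lambda_*,z_*)$ gives the required pair.

\emph{Case $s\le1$: random codes.} Let $z$ be a maximizer in (P$_1$), and put $\rho=\rho((1+s)z)$ and $r_0=z\rho-M(z)>0$. Then $sr_0-\eta(z,\rho)=\Lambda(s)$.

Fix $0<r<r_0$ and let $N=\lceil\rme^{mr}\rceil$. Draw $x_1,\dots,x_N$ independently and uniformly from $\cS_m$, and let $\mu$ be uniform on these points. By rotational symmetry, the number
\[
p=\int_{\{\phi_x\ge Nf_0\}}\phi_x
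\]
is the same for all $x\in\cS_m$. By~\eqref{eq:infodens}, $p\ge\exp(-m\,\eta(z,\rho)-o(m))$. Define
\[
\pi_a=\frac{\phi_{x_a}}{\sum_b\phi_{x_b}},\qquad G_a=\{\phi_{x_a}\ge Nf_0,\ \pi_a\ge\tfrac15\},\qquad t_a=\int_{G_a}\phi_{x_a}\le p.
\]
Given $x_a$ and a point $y$ with $\phi_{x_a}(y)\ge Nf_0(y)$, Markov's inequality shows that $\pi_a(y)\ge\frac15$ with probability at least $\frac34$. We may therefore fix a code of distinct points with $\sum_at_a\ge\frac34Np$.

Let $G=\bigcup_aG_a$. On $G_a$ we have $f_\mu\le5\phi_{x_a}/N$, so $\int_Gf_\mu\le5p$. Call $a$ \emph{good} if $\int_G\phi_{x_a}\le20p$. At most $N/4$ indices are not good, so the good ones satisfy $\sum t_a\ge Np/2$.

Consider the symmetric matrix $\big(\int_G\phi_{x_a}\pi_b\big)$ indexed by the good indices. Its entries are nonnegative, its row sums are at most $20p$, and its trace is at least $Np/10$. It therefore has at least $N/400$ eigenvalues of size $p/20$ or more. In the positive semidefinite order, it is dominated by the corresponding principal submatrix of $\Gamma$. Hence $\sigma_{\lceil N/400\rceil}(\mu)^2\ge p/20$. Letting $m\to\infty$ and then $r\to r_0$ gives $(r_0,\eta(z,\rho))\in\bar\cA$.

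\emph{Convexity.} The Gram matrix of a product input is the tensor product of the Gram matrices. If $\mu_1$ and $\mu_2$ realize two pairs in dimensions $m_1$ and $m_2$, then $\mu_1^{\otimes m_2}\otimes\mu_2^{\otimes m_1}$ realizes their midpoint. So $\bar\cA$ is convex. It contains $(0,0)$, and it is stable under decreasing $r$ and increasing $\eta$.

If $(R,E(R))\notin\bar\cA$, there are therefore $a,b\ge0$ with
\[
aR-bE(R)>\sup_{(r,\eta)\in\bar\cA}(ar-b\eta).
\]
We cannot have $b=0$, because $r$ is unbounded in~\eqref{eq:harm}. We cannot have $a=0$, because $E(R)\ge0$. With $s=a/b$ we get $sR-E(R)>\Lambda(s)$, which contradicts~\eqref{eq:E}.
\end{proof}

Next we pass from correlations to a mixture that no small input can approximate. The final counting step follows the converse method of Han and Verd\'u~\cite{HV}.

\begin{prop}\label{prop:hard}
Let $(r,\eta)\in\cA$ be realized in dimension $m$, and let $0<R<r$. For every large multiple $n$ of $m$, there is a finitely supported $\mu$ on $\cS_n$ with the following properties.
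\begin{itemize}
\item[(a)] Every distribution $\nu$ on $\bbR^n$ with at most $\rme^{nR}$ atoms satisfies $\sfH^2(f_\nu,f_\mu)\ge\rme^{-n\eta-O(\log n)}$.
\item[(b)] The numbers $\sfD(\phi_x\|f_\mu)$, for $x\in\supp(\mu)$, lie in an interval of length $\log3$.
\end{itemize}
\end{prop}
\begin{proof}
\emph{Step 1: a symmetric input.} Let $\mu_1$ realize $(r,\eta)$, put $j=n/m$, and let $B$ be the operator of $\mu_1^{\otimes j}$. At least $\rme^{nr}$ eigenvalues of $BB^*$ are $\rme^{-n\eta}$ or larger. Split the support of $\mu_1^{\otimes j}$ into its $Q=n^{O(1)}$ type classes $\cT$, and let $\Pi_\cT$ be the coordinate projections. Then $BB^*=\sum_\cT B\Pi_\cT B^*$. By Weyl's inequality, for some $\cT$ the principal submatrix $\Pi_\cT\Gamma\Pi_\cT$ has at least $\rme^{nr}/Q$ eigenvalues of size at least $\epsilon:=\rme^{-n\eta}/Q$.

Let $\mu_0$ be uniform on $\cT$. Deleting the other atoms only decreases the denominator in $\Gamma_{ab}$, so the Gram matrix of $\mu_0$ dominates this submatrix. Take the span of its eigenfunctions with eigenvalue at least $\epsilon$, and remove the constants by orthogonal complementation. The resulting space has dimension $d\ge\rme^{nr}/Q-1$. Let $u_1,\dots,u_d$ be an orthonormal basis of it in $L^2(\mu_0)$.

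Permutations of the $j$ blocks are isometries that act transitively on $\cT$ and preserve this space. Hence $\sum_iu_i(x)^2=d$ for every $x\in\cT$. For the same reason, $\sfD(\phi_x\|f_{\mu_0})$ is constant on $\cT$.

\emph{Step 2: a packing.} Put $b^2=2\log(4|\cT|)=O(n)$. For $\xi\in\{\pm1\}^d$, let
\[
h_\xi=\frac1{2b\sqrt d}\sum_i\xi_iu_i.
\]
By Hoeffding's inequality and a union bound over $\cT$, at least half of the sign vectors satisfy $|h_\xi|\le\frac12$ everywhere. A Hamming ball of radius $d/4$ contains at most a fraction $\rme^{-d/8}$ of all sign vectors. So we can select at least $\frac12\rme^{d/8}$ vectors with $|h_\xi|\le\frac12$ and pairwise Hamming distances greater than $d/4$.

Each $\mu_\xi=(1+h_\xi)\mu_0$ is a probability measure with $\frac12f_{\mu_0}\le f_{\mu_\xi}\le\frac32f_{\mu_0}$. It therefore satisfies (b). For distinct selected vectors, \eqref{eq:form} gives
\[
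\sfH^2(f_{\mu_\xi},f_{\mu_{\xi'}})\ge\frac16\int\frac{(f_{\mu_\xi}-f_{\mu_{\xi'}})^2}{f_{\mu_0}}\ge\frac\epsilon6\,\|h_\xi-h_{\xi'}\|^2_{L^2(\mu_0)}\ge\frac\epsilon{24b^2}=:\beta^2.
\]

\emph{Step 3: counting.} Suppose that each selected $f_{\mu_\xi}$ is within Hellinger distance $\beta/20$ of some $f_\nu$, where $\nu$ has at most $\rme^{nR}$ atoms. Let $w$ be the mass of $\nu$ on $\{\|x\|>n\}$. The event $\{\|y\|>n\}$ has probability at least $w/2$ under $f_\nu$, and at most $\rme^{-n^2/4}$ under $f_{\mu_\xi}$ for large $n$. Hence $\sqrt{w/2}\le\beta/20+o(\beta)$. Moving this mass to the origin changes $f_\nu$ by at most $\sqrt{2w}\le\beta/10+o(\beta)$ in Hellinger distance.

Now round the coordinates of the atoms, and the weights, to multiples of $1/\lceil\rme^{n^2}\rceil$, keeping the total mass equal to one. Since $\|\phi_x-\phi_{x'}\|_1\le\|x-x'\|$, this costs $o(\beta)$. Each selected density is then within distance less than $\beta/2$ of one of $\exp(O(n^3\rme^{nR}))$ fixed densities. As $r>R$, this number is smaller than $\frac12\rme^{d/8}$ for large $n$. Two selected densities would thus be closer than $\beta$, a contradiction. So some $\mu_\xi$ satisfies (a) with the bound $\beta^2/400$.
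\end{proof}

Every input is optimal for a suitable cost function~\cite{GRV}. The next lemma simulates such a cost by a constraint set, using a fixed number of extra coordinates.

\begin{lem}\label{lem:set}
Let $\mu$ be a finitely supported distribution on $\cS_n$ that satisfies (b). There is a compact set $\Omega\subset\{x\in\bbR^{n+50}:\|x\|^2\le nP+9\}$ such that, for every $K$,
\[
C(\Omega)-C_K(\Omega)\ge\inf_{\nu\ K\text{-atomic}}\sfD(f_\nu\|f_\mu).
\]
\end{lem}
\begin{proof}
Let $\omega$ be uniform on the unit sphere of $\bbR^{50}$, and let $\gamma_t$ be the density of $t\omega+Z$. Put $I(t)=I(\omega;t\omega+Z)=t^2/2-\sfD(\gamma_t\|\phi)$. With $\omega'$ an independent copy of $\omega$,
\[
\sfD(\gamma_t\|\phi)\le\log\int\frac{\gamma_t^2}\phi=\log\bbE[\rme^{t^2\omega\cdot\omega'}]\le\frac{t^4}{100}.
\]
Hence $I(1)\le0.5$ and $I(3)\ge3.69$. By convexity, $\sfD(\gamma_t\|\gamma_{t'})\le(t-t')^2/2\le2$ for $t,t'\in[1,3]$.

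Given radii $\mathbf t=(t_x)\in[1,3]^{\supp(\mu)}$, consider the input $(X,t_X\omega)$, where $X\sim\mu$ is independent of $\omega$. Let $\Omega$ be its support and $\tilde f$ its output density. For a point $(x,t_x\theta)\in\Omega$, the chain rule and rotational invariance give
\[
\sfD(\phi_{(x,t_x\theta)}\|\tilde f)=\sfD(\phi_x\|f_\mu)+I(t_x)+\int\phi_x(y)\,\sfD\Big(\gamma_{t_x}\Big\|\sum_{x'}\Pr[X=x'|Y=y]\,\gamma_{t_{x'}}\Big)\rmd y.
\]
Call this quantity $\Phi_x(\mathbf t)$. It does not depend on $\theta$, it is continuous in $\mathbf t$, and its last term lies in $[0,2]$ by convexity.

Let $d_0=\min_x\sfD(\phi_x\|f_\mu)$, the minimum being over $\supp(\mu)$. If $t_x=1$, then $\Phi_x\le d_0+\log3+2.5<d_0+3.6$. If $t_x=3$, then $\Phi_x\ge d_0+3.69$. The Poincar\'e--Miranda theorem~\cite{Kulpa} states that a continuous map from a cube in $\bbR^N$ to $\bbR^N$ has a zero if each component takes opposite signs on the corresponding pair of faces. So we can choose $\mathbf t$ with $\Phi_x(\mathbf t)=d_0+3.6$ for all $x$.

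For any input $\tilde\nu$ on a compact set and any output density $\tilde f$ of such an input,
\begin{equation}
I(X;Y)=\int\sfD(\phi_x\|\tilde f)\,\rmd\tilde\nu(x)-\sfD(f_{\tilde\nu}\|\tilde f).\label{eq:golden}
\end{equation}
It follows that $C(\Omega)=d_0+3.6$, and that the gap of any input $\tilde\nu$ on $\Omega$ is exactly $\sfD(f_{\tilde\nu}\|\tilde f)$. Projecting onto the first $n$ coordinates does not increase this divergence or the number of atoms.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:final}
\emph{Upper bounds on the errors.} Fix $s>0$. By Proposition~\ref{prop:direct} and Lemma~\ref{lem:KLH}, every $\mu$ on $\cB_n$ admits a $K_n$-atomic $\nu$ on $\supp(\mu)$ with
\begin{equation}
\sfH^2(f_\nu,f_\mu)\le\sfD(f_\nu\|f_\mu)\le\exp\big(-n(sR-\Lambda(s))+O(\log n)\big),\label{eq:uniform}
\end{equation}
uniformly in $\mu$. This bounds $\cE_n^{\sfH}$ and $\cE_n^{\sfD}$.

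Now let $\Omega\subseteq\cB_n$ be compact. A capacity-achieving input $\mu$ exists, and the Karush--Kuhn--Tucker conditions state that $\sfD(\phi_x\|f_\mu)=C(\Omega)$ for all $x\in\supp(\mu)$; see~\cite{Smith,CHK}. By~\eqref{eq:golden}, the gap of the input $\nu$ in~\eqref{eq:uniform} equals $\sfD(f_\nu\|f_\mu)$. Hence~\eqref{eq:uniform} also bounds $\Delta_n$. Optimizing over $s$ shows that all three lower limits are at least $E(R)$.

\emph{Lower bounds on the errors.} Fix $\delta>0$. By the continuity of $E$ and Lemma~\ref{lem:pairs}, there is $(r,\eta)\in\cA$ with $r>R$ and $\eta<E(R)+\delta$. Let $m$ be a dimension in which this pair is realized, and fix $R'\in(R,r)$. Let $n'$ be the largest multiple of $m$ with $n'\le n-\max\{50,9/P\}$. For large $n$ we have $K_n\le\rme^{n'R'}$.

Apply Proposition~\ref{prop:hard} in dimension $n'$ at rate $R'$, and pad the resulting $\mu$ with zero coordinates. Data processing gives
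\[
\cE_n^{\sfD}(K_n)\ge\cE_n^{\sfH}(K_n)\ge\rme^{-n\eta-O(\log n)}.
\]
The set supplied by Lemma~\ref{lem:set}, padded in the same way, lies in $\cB_n$. So $\Delta_n(K_n)$ obeys the same lower bound. All three upper limits are thus at most $E(R)+\delta$, and $\delta$ was arbitrary.\qed

\begin{rem}\label{rem:last}
Comparing Proposition~\ref{prop:hard} with~\eqref{eq:uniform} shows that $\eta\ge E(r)$ for every $(r,\eta)\in\cA$ with $r>0$. In other words, every finitely supported input on $\cS_n$, in every dimension, satisfies
\[
\sigma_k(\mu)^2\le\exp\Big(-nE\big(\tfrac1n\log k\big)\Big),\qquad k\ge2.
\]
Together with the proof of Lemma~\ref{lem:pairs}, this gives $\Lambda(s)=\sup_{(r,\eta)\in\cA}(sr-\eta)$. In particular, $\Lambda$ is convex on $(0,\infty)$. The supremum in~\eqref{eq:E} can therefore be restricted to $s\le1$ exactly when $R$ is at most the right derivative of $\Lambda$ at $1$. By (P$_2$), this critical rate is $g(\lambda_*)$ evaluated at $s=1$.
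\end{rem}

\section{Conclusion}\label{sec:conclusion}
We have found the exact exponential trade-off between support size and gap to capacity for the worst constraint set in a ball, at every rate and signal-to-noise ratio. The same trade-off holds for the worst-case approximation of Gaussian mixtures with means in the ball, in relative entropy and squared Hellinger distance.

We have not determined the exponent for the ball itself, which may be larger than $E(R)$. The worst case among subsets of a cube $[-A,A]^n$ is also left open, as are the subexponential factors. Finally, Theorem~\ref{thm:extremal} relies on the first-order relation~\eqref{eq:intertwine}. Other exponential families satisfy similar relations, and it is natural to ask which of them admit a corresponding inequality.

\appendix
\section{Proof of Proposition~\ref{prop:Lambda}}\label{sec:app}
Write $\rho=\rho(z)$. The function $M$ is convex, $0\le M(z)\le z$, and $M'=\rho$. The equation for $\rho$ gives $z\rho+\frac12=\sqrt{z^2+1/4}$, and hence
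\begin{equation}
zJ'(z)=z^2/P-1-z\rho=(1+z\rho)(z\rho/P-1).\label{eq:Jprime}
\end{equation}
So $J$ has a unique minimum, at $z_0=\sqrt{P(1+P)}$. At this point $\rho^2=P/(1+P)$, $J(z_0)=0$, and $z_0\rho-M(z_0)=C$.

\emph{Proof of (P$_1$).} The objective tends to $-\infty$ as $z\to0$ and as $z\to\infty$. Setting its derivative to zero and using~\eqref{eq:Jprime} gives~\eqref{eq:stat1}.

\emph{Proof of (P$_2$).} The following calculation is valid for all $s>0$. For fixed $z$, the function $sg(\lambda)-2L(\lambda,z)$ is strictly concave in $\lambda$. Its maximizer solves
\[
s\log(1+1/\lambda)=2\arcsinh\frac{\lambda+1/2}z.
\]
Denote the common value by $2\ell$. Then $\lambda+\frac12=z\sinh\ell=\frac12\coth(\ell/s)$, so that
\begin{equation}
2z\sinh\ell\tanh(\ell/s)=1.\label{eq:ell}
\end{equation}
Thus $\ell$ is smooth in $(s,z)$ and decreases from $\infty$ to $0$ as $z$ increases.

Let $G_s(z)$ be the maximum value. Differentiating $L$ under the integral sign gives
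\begin{equation}
zG_s'(z)=2\sqrt{z^2+(\lambda+\tfrac12)^2}-2\sqrt{z^2+\tfrac14}=2z\cosh\ell-2z\rho-1.\label{eq:Gprime}
\end{equation}
By~\eqref{eq:Jprime}, $(G_s-J)'=2\cosh\ell-\rho-z/P$. This function has a strictly negative derivative and runs from $+\infty$ to $-\infty$. Its unique zero $z_*$ satisfies~\eqref{eq:stat2} and is smooth in $(s,P)$ by the implicit function theorem. The envelope theorem gives~\eqref{eq:dLambda}.

\emph{Proof of (P$_3$).} For $s=1$, \eqref{eq:ell} reads $2z=\cosh\ell/\sinh^2\ell$. Hence $\rho(2z)=1/\cosh\ell$, and
\[
2z\cosh\ell-1=1/\sinh^2\ell=2z\rho(2z).
\]
By~\eqref{eq:Gprime}, the functions $G_1(z)$ and $M(2z)-2M(z)$ have the same derivative. Both tend to $0$ as $z\to0$, because the maximizing $\lambda$ does and $0\le G_1\le g(\lambda)$. So they are equal.

\emph{Proof of (P$_4$).} For $s\le1$, taking $z=z_0$ and using the convexity of $M$ gives $\Lambda(s)\ge sC$. The second expression in~\eqref{eq:Lambda} is a maximum of affine functions of $s$ with nonpositive intercepts. So $\Lambda(s)\ge s\Lambda(1)\ge sC$ for $s\ge1$ as well.

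At $s=0$, the first expression vanishes and has the unique maximizer $z_0$. Its right derivative there is $z_0\rho(z_0)-M(z_0)=C$. These facts show that $\Lambda\ge0$, that $\inf_{s\ge1}\Lambda(s)\to\infty$ with $P$, that $E\ge0$, and that $E(R)>0$ exactly when $R>C$.

Given $R$, choose $\lambda$ with $g(\lambda)\ge R$. Then $sR-\Lambda(s)\le2L(\lambda,z_0)$ for all $s\ge1$. So $E$ is finite. Being convex, it is continuous.

\emph{Proof of (P$_5$).} As $z\to\infty$, uniformly in $P$,
\[
M(z)=z-\tfrac12-\tfrac12\log z+o(1),\qquad J(z)=\frac{(z-P)^2}{2P}-\tfrac12\log\frac zP+o(1).
\]
By~\eqref{eq:ell}, the maximizing $\lambda$ in $G_s(z)$ is asymptotic to $\sqrt{sz/2}$. Hence $G_s(z)=\frac s2\log(\rme sz/2)+o(1)$.

Condition~\eqref{eq:stat1} implies $z\ge z_0$, and~\eqref{eq:stat2} implies $z_*\ge P$. In both cases the maximizer tends to infinity with $P$, and the same conditions then give $z/P\to1$. Consequently,
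\[
\lim_{P\to\infty}\big(\Lambda(s)-sC\big)=\begin{cases}\frac12\big(s-\log(1+s)\big),&0\le s\le1,\\[1mm]\frac s2\log(\rme s/2),&s\ge1.\end{cases}
\]
On $[0,1]$, the function $\Lambda(s)-sC$ is convex, nonnegative and zero at the origin. It is therefore nondecreasing, and the convergence is uniform. The second expression in~\eqref{eq:Lambda} is convex and converges for all $s>0$, so it converges locally uniformly. Its limit is superlinear, so by convexity the supremum in~\eqref{eq:E} is confined to a bounded range of $s$ for large $P$.

We may thus pass to the limit in~\eqref{eq:E}. In the three regimes of~\eqref{eq:highsnr}, the maximizers are $s=2\delta/(1-2\delta)$, $s=1$ and $s=2\rme^{2\delta-2}$, respectively.\qed

\end{document}
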